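# The Exact Boundary of Justified Representation with Argumentative Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when justified representation can be guaranteed in *multi-winner voting with argumentative ballots* (MVArg). Arisaka and Ono, who introduced the model, parameterise their axioms by a cohesion function $h=(h_1,h_2)$. For ArgPJR, ArgEJR and ArgEJR-Spot, they proved existence for $h(l)=(l,l)$, gave a counterexample for $h(l)=(0,0)$, and left the boundary open. *First*, we find the boundary for every $h$ and every number $k$ of winners. ArgPJR can always be provided iff $h(l)=(l,l)$ for all $2\le l<k$. ArgEJR and ArgEJR-Spot can always be provided iff, in addition, $\max\{h_1(k),1\}\ge\lfloor k/2\rfloor$. *Second*, in every such case a winner set can be constructed in polynomial time. *Third*, for each weaker type of cohesion at a level $2\le l<k$, we find the exact number of representatives that can be guaranteed. *Fourth*, for fixed polynomial-time computable $h$ and with $k$ in the input, deciding whether one of these three axioms can be provided is trivial, $\Sigma_3^p$-complete or $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete, and verification is $\Pi_2^p$-complete or $\mathsf{coNP}^{\mathsf{PP}}$-complete. We identify the case for each $h$.

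## 1 Introduction

When a community elects a committee or funds several projects, large groups of like-minded voters expect a fair share of the outcome. For approval ballots, the *justified representation axioms* JR, PJR and EJR make this expectation precise (Aziz et al. 2017; Sánchez-Fernández et al. 2017). Much of their value comes from the fact that they can be met in every election.

Arisaka and Ono (2026) enriched the ballots with reasons. In their model MVArg, each voter draws attacks between candidates, and a group approves the grounded extension (Dung 1995) of its pooled attacks. Consider the following two ballots, where the candidate $o$ also attacks itself on both.

$$
\textbf{First ballot: }\ \boxed{\,c_0\qquad o\to c_1\,}\qquad\qquad \textbf{Second ballot: }\ \boxed{\,c_0\to o\to c_1\,}
$$

The first voter approves only $c_0$. Together, the two voters also approve $c_1$, because the second voter answers the objection $o$. Thus a group can gain approvals as it grows.

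Arisaka and Ono defined four increasingly strong axioms for this setting: ArgJR, ArgPJR, ArgEJR and ArgEJR-Spot. Each depends on a function $h$, which says how stable a group's agreement must be before the group may claim $l$ winners. They showed that ArgJR can always be provided, and in polynomial time. For the other three axioms, they proved existence under the *robust* function $h(l)=(l,l)$, and gave a counterexample with twelve winners under the *permissive* function $h(l)=(0,0)$. They left open where the boundary between these extremes lies.

We settle this question. Sections 2 and 3 give the definitions and the selection procedures, after which we prove the following.

1. For each of the three stronger axioms, we characterise the pairs $(k,h)$ for which every profile with $k$ winners admits the axiom (**Section 4.1**). ArgEJR and ArgEJR-Spot have the same boundary, and ArgPJR has a different one.
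2. We determine how many representatives can still be guaranteed beyond the boundary (**Section 4.2**). For non-robust cohesion at levels $2\le l<k$, this number cannot be raised by any number of extra seats that depends only on $k$. At level $k$, we find the best guarantee compatible with the robust axioms.
3. We construct a winner set in polynomial time whenever existence is guaranteed (**Section 4.3**). Arisaka and Ono gave such a construction only for ArgJR.
4. For every fixed polynomial-time computable $h$, we determine the complexity of existence and of verification (**Section 4.3**). The previous bound was $\mathsf{coNP}$-hardness of verification.

There are two main technical ingredients. One is an algorithm that finds an EJR winner set inside a single voter's approval set, provided that every voter approves at least $k$ candidates and $\lfloor k/2\rfloor$ candidates are unanimous. The other is a simulation of Boolean circuits by ballots, with exact control over which candidates each group approves.

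### Related work

*Argumentation and voting.* The closest work is Arisaka and Ono (2026), whose Theorems 4–8 we strengthen. Our circuit simulation extends the self-attacking gadgets of their Lemmas 1 and 2. Bernreiter et al. (2024) also study representation in argumentation, with ordinary approvals over one fixed framework.

*Approval-based multi-winner voting.* We use the axiom EJR+, the greedy justified candidate rule and its payment analysis, all due to Brill and Peters (2023). Our single-ballot algorithm adapts that analysis to different thresholds. One proof uses the familiar greedy removal of cohesive groups (see Peters, Pierczyński and Skowron 2021).

*Complexity of representation.* With approval ballots, verifying EJR or PJR is $\mathsf{coNP}$-complete (Aziz et al. 2017, 2018). Ai and Tao (2026) show that existence is $\Theta_2^p$-complete for strong justified representation and $\Sigma_2^p$-complete for average justified representation. Higher classes arise in MVArg because cohesion itself quantifies over, and counts, the subsets of a group.

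## 2 Technical Preliminaries

**Approval ballots.** An approval profile $(V,C,A,k)$ has a non-empty set $V$ of voters, a set $C$ of candidates, an approval set $A_v\subseteq C$ for each voter, and a number $1\le k\le|C|$. A *winner set* is a size-$k$ subset of $C$. Throughout, $q=|V|/k$.

A set $S\subseteq V$ is *$l$-cohesive* iff $|S|\ge lq$ and $|\bigcap_{v\in S}A_v|\ge l$. A winner set $W$ provides EJR iff, for all $l\ge 1$, each $l$-cohesive set has a member $v$ with $|A_v\cap W|\ge l$.

**Grounded acceptance.** Let $R\subseteq C\times C$ be an attack relation, with self-attacks allowed. A set $X\subseteq C$ *defends* $c$ iff each attacker of $c$ is attacked by a member of $X$. The *grounded extension* is the least set that equals the set of candidates it defends. No member of it attacks a member of it. It contains all unattacked candidates, and it is empty if there are none (Dung 1995).

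**Argumentative ballots.** The following notions are from Arisaka and Ono (2026). In a *profile* $(V,C,B,k)$, each voter $v$ submits an attack relation $R_v$. A non-empty set $T\subseteq V$ *approves* the grounded extension $B^\forall_T$ of $\bigcup_{v\in T}R_v$. It is *$l$-eligible* iff $|B^\forall_T|\ge l$. The family of $l$-eligible subsets of $S$ is $\mathsf{eligible}(l,S)$.

**Definition 1 (Cohesion).** Let $l\ge1$ and $0\le m,n\le l$. A set $S\subseteq V$ is *$(l,m,n)$-cohesive* iff

1. some $l$-eligible $S'\subseteq S$ has $|\mathsf{eligible}(l,S')|\ge2^{lq}-1$;
2. at least $m$ candidates are approved by all members of $\mathsf{eligible}(l,S)$; and
3. each non-empty subset of $S$ approves at least $n$ candidates. ♣

We call $l$ the *level* and $S'$ a *witness*. Cohesion is preserved when $m$ or $n$ decreases.

**Definition 2 (Axioms).** Let $h(l)=(h_1(l),h_2(l))\in\{0,\dots,l\}^2$ for all $l\ge1$. A winner set $W$ *provides* one of the following axioms with respect to $h$ iff the stated requirement holds for every $l$ and every $(l,h_1(l),h_2(l))$-cohesive set $S$.

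- **ArgPJR:** $|W\cap\bigcup_{T\in\mathsf{eligible}(l,S)}B^\forall_T|\ge l$.
- **ArgEJR:** $|W\cap\bigcup_{T\in\mathsf{eligible}(l,S),\,v\in T}B^\forall_T|\ge l$ for some $v\in S$.
- **ArgEJR-Spot:** $|W\cap B^\forall_T|\ge l$ for some $T\in\mathsf{eligible}(l,S)$.

At level 1, all three requirements say that some non-empty subset of $S$ approves a winner. **ArgJR** imposes only this level. ♣

Each requirement in the list implies those above it.

**Complete problems.** Let $\chi(x,y,z)$ be a CNF formula over three blocks of variables, where $z$ has $N$ variables. Let $\#\chi(x,y)$ be the number of satisfying values of $z$. Deciding $\forall y\,\exists z\,\chi$ (with $x$ absent) is $\Pi_2^p$-complete, and deciding $\exists x\,\forall y\,\exists z\,\chi$ is $\Sigma_3^p$-complete (Stockmeyer 1976; Wrathall 1976).

By Torán (1991), $\mathsf{coNP}^{\mathsf{PP}}=\forall\cdot\mathsf{PP}$ and $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}=\exists\cdot\forall\cdot\mathsf{PP}$, where the quantifiers range over strings of polynomial length. The inner $\mathsf{PP}$ condition says that a strict majority of inputs satisfy a circuit. Adding one variable per gate turns the circuit into a CNF formula with equally many solutions. Hence, with $2\le\theta\le2^N$ given in binary,

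- deciding $\forall y\,[\#\chi\ge\theta]$ (with $x$ absent) is $\mathsf{coNP}^{\mathsf{PP}}$-hard, and
- deciding $\exists x\,\forall y\,[\#\chi\ge\theta]$ is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-hard.

All reductions are polynomial-time many-one reductions.

## 3 Argumentative Ballots and Individual Approvals

### 3.1 Relationship between the two kinds of cohesion

A profile $(V,C,B,k)$ *induces* the approval profile with $A_v=B^\forall_{\{v\}}$. This discards the interactions between ballots, but it retains enough for all our positive results.

**Proposition 1 (Cohesion and individual approvals).** Let $S$ be $(l,m,n)$-cohesive with witness $S'$.

1. $|S'|\ge lq$. In particular, $l\le k$.
2. Some candidate is approved by all non-empty subsets of $S'$. The same holds for any 1-eligible set in place of $S'$.
3. If $n=l$, then at least $m$ candidates are approved by all non-empty subsets of $S$.
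4. If $l=k$, then $S=V$, every non-empty set of voters is $k$-eligible, and $|\bigcap_{v\in V}A_v|\ge\max\{m,1\}$.

The first two items are essentially Propositions 3 and 7 of Arisaka and Ono.

**Proposition 2 (Transfer).** If $W$ provides EJR in the induced approval profile, then it meets the ArgEJR-Spot requirement for all $(l,l,l)$-cohesive sets and all $(1,m,n)$-cohesive sets.

The next example shows what can go wrong for other cohesive sets.

**Example 1 (Three objections).** Nine voters choose $k=3$ winners from $c_0,c_1,c_2,c_3,o_1,o_2,o_3$, so $q=3$. For $i=1,2,3$, every voter draws $o_i\to o_i$ and $o_i\to c_i$, and voter $v_i$ also draws $c_0\to o_i$. A group therefore approves $c_0$, together with those $c_i$ for which it contains $v_i$.

For each $i\le 3$, the set $\{v_i,v_4,\dots,v_9\}$ has $2^6$ subsets that are 2-eligible, and each of them approves exactly $c_0$ and $c_i$. So this set is $(2,2,1)$-cohesive. If $h_2(2)\le1$, then ArgPJR requires all four of $c_0,\dots,c_3$ to win, which is impossible. ♠

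### 3.2 Two selection procedures

The first procedure is known. For winner sets, its guarantee $(*)$ is the axiom EJR+.

**Proposition 3 (Greedy selection; Brill and Peters 2023).** Given an approval profile, one can compute in time $O(k|V||C|)$ a set $X\subseteq\bigcup_vA_v$ with $|X|\le k$ such that every $W\supseteq X$ has the following property.

$(*)$ If $l\ge 1$ and $|S|\ge lq$, then $|A_v\cap W|\ge l$ for some $v\in S$, or $\bigcap_{v\in S}A_v\subseteq W$.

In particular, every winner set containing $X$ provides EJR.

At level $k$, ArgEJR-Spot asks for one group that approves *all* the winners. The second procedure reconciles this with EJR.

**Proposition 4 (EJR inside one ballot).** Suppose that an approval profile has $|A_v|\ge k$ for all $v$, and $|\bigcap_vA_v|\ge\lfloor k/2\rfloor$. Then Algorithm 1 finds, in time $O(k^2|V|^2|C|)$, a voter $v$ and a winner set $W\subseteq A_v$ that provides EJR.

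> **Algorithm 1: SingleBallot**
>
> 1. Let $a=\lfloor k/2\rfloor$ and $t=k-a$. Fix $K\subseteq\bigcap_vA_v$ with $|K|=a$. Write $U_j(X)=\{u\in V:|A_u\cap X|<j\}$.
> 2. For each $v\in V$ and $d\in\{1,\dots,t\}$, perform the following *run*. Start with $X=\emptyset$. For $j=d,d-1,\dots,1$, repeat while $|U_j(X)|\ge(a+j)q$:
>    - if $|X|=t$, abort the run;
>    - otherwise, add to $X$ a candidate of $A_v\setminus(K\cup X)$ with the most approvers in $U_j(X)$.
> 3. Take $v$ and $X$ from a non-aborted run with the largest $d$. If all runs abort, take any $v$ and $X=\emptyset$.
> 4. Return $v$ and a size-$k$ set $W$ with $K\cup X\subseteq W\subseteq A_v$.

## 4 Justified Representation

### 4.1 Existence results

An axiom is *guaranteed for $(k,h)$* iff every profile with $k$ winners, whatever its numbers of voters and candidates, has a winner set providing the axiom with respect to $h$.

**Theorem 1 (Exact boundary).** For any $k\ge1$ and any $h$, consider the conditions

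- **(C1)** $h(l)=(l,l)$ for all $2\le l\le k-1$;
- **(C2)** $\max\{h_1(k),1\}\ge\lfloor k/2\rfloor$.

ArgPJR is guaranteed for $(k,h)$ iff (C1) holds. Each of ArgEJR and ArgEJR-Spot is guaranteed for $(k,h)$ iff both (C1) and (C2) hold.

Consequently, each of the three axioms is guaranteed for all $k$ iff $h(l)=(l,l)$ for all $l\ge2$. For $k\le2$, every axiom is guaranteed for every $h$. For each $k\ge4$, some $h$ guarantees ArgPJR without guaranteeing ArgEJR.

*Example 1 thus has the smallest number of winners for which existence can fail.*

### 4.2 Optimal representation results

When a cohesive set cannot be promised $l$ winners, we ask how many it can be promised. Define

$$
r(l,m,n)=\begin{cases}\max\{m,1\}&\text{if }n=l,\\ 1&\text{if }n<l.\end{cases}
$$

**Theorem 2 (Optimal guarantee below level $k$).**

1. Every profile has a winner set such that, for all $l,m,n$ simultaneously, every $(l,m,n)$-cohesive set has an $l$-eligible subset approving at least $r(l,m,n)$ winners.
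2. Let $2\le l<k$, $(m,n)\ne(l,l)$ and $M\ge1$. There is a profile $(V,C,B,k)$ in which, for every $W\subseteq C$ with $|W|\le M$, some $(l,m,n)$-cohesive set $S$ has
$$\Big|W\cap\bigcup_{T\in\mathsf{eligible}(l,S)}B^\forall_T\Big|\le r(l,m,n)<l.$$

The two cohesion parameters therefore behave very differently. Starting from $(l,l,l)$, lowering $m$ by one costs one representative, whereas lowering $n$ by one costs all but one. Since $M$ is arbitrary, extra seats do not repair this loss.

At level $k$, the claim of the whole electorate competes with the claims of smaller groups. For $1\le a\le k$, define

$$f(k,a)=\min_{t\in\{1,2,\dots\}}\big(\lceil k/t\rceil+(t-1)a\big).$$

**Theorem 3 (Optimal guarantee at level $k$).** Let $1\le a\le k$.

1. If $V$ is $(k,m,n)$-cohesive and $a=\max\{m,1\}$, then some winner set provides ArgEJR-Spot with respect to the robust $h$ and contains at least $f(k,a)$ candidates approved by a single voter.
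2. There is a profile in which $V$ is $(k,a,k)$-cohesive and every winner set $W$ providing ArgPJR with respect to the robust $h$ has $|W\cap\bigcup_{T\ni v}B^\forall_T|\le f(k,a)$ for every voter $v$.

The term $t=2$ is the source of the threshold $\lfloor k/2\rfloor$ in (C2).

### 4.3 Computational complexity results

Ballots are given as adjacency matrices.

**Theorem 4 (Polynomial-time construction).** Whenever an axiom is guaranteed for $(k,h)$, a winner set providing it can be computed in time $O(|V||C|^2+k^2|V|^2|C|)$. Time $O(|V||C|^2)$ suffices for ArgJR with any $h$, for ArgPJR under (C1), for all four axioms with the robust $h$, and for Theorem 2(1).

The second bound is linear in the input size. Arisaka and Ono's bound, for ArgJR alone, is $O(k|V||C|^2)$.

The *existence problem* asks whether a given profile has a winner set providing the axiom. The *verification problem* asks whether a given winner set provides it. In both, $k$ is part of the input.

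**Theorem 5 (Complexity trichotomy).** Fix any $h$ such that $h(l)$ is computable in time polynomial in $l$. For each of ArgPJR, ArgEJR and ArgEJR-Spot, the complexity is as follows.

| | Condition on $h$ | Existence | Verification |
|---|---|---|---|
| (a) | $h(l)=(l,l)$ for all $l\ge2$ | always yes | $\Pi_2^p$-complete |
| (b) | $h_2(l)=l$ for all $l\ge2$, and $h_1(l)<l$ for some $l\ge2$ | $\Sigma_3^p$-complete | $\Pi_2^p$-complete |
| (c) | $h_2(l)<l$ for some $l\ge2$ | $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete | $\mathsf{coNP}^{\mathsf{PP}}$-complete |

Verification of ArgJR is $\Pi_2^p$-complete in all three cases. For all four axioms, verification is $\Pi_2^p$-hard already for $k=2$.

## 5 Conclusions

We have located the existence boundary for all the axioms of Arisaka and Ono and every number of winners. Where existence is guaranteed, individual approvals suffice to find a winner set in polynomial time. Weakening robust cohesion at a single level $l\ge2$ destroys the guarantee for every $k>l$. It also makes the existence problem, with $k$ in the input, at least $\Sigma_3^p$-hard.

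Our negative results use self-attacks, which the model allows. We have not determined the boundary for restricted ballots, such as acyclic ones, or for other acceptance semantics.

## References

Ai, Y.; and Tao, B. 2026. Computational Complexity of Strong and Average Justified Representation. arXiv:2606.29643.

Arisaka, R.; and Ono, H. 2026. Multi-Winner Voting with Argumentative Ballots. arXiv:2608.23247.

Aziz, H.; Brill, M.; Conitzer, V.; Elkind, E.; Freeman, R.; and Walsh, T. 2017. Justified Representation in Approval-Based Committee Voting. *Social Choice and Welfare* 48(2): 461–485.

Aziz, H.; Elkind, E.; Huang, S.; Lackner, M.; Sánchez-Fernández, L.; and Skowron, P. 2018. On the Complexity of Extended and Proportional Justified Representation. *AAAI*.

Bernreiter, M.; Maly, J.; Nardi, O.; and Woltran, S. 2024. Combining Voting and Abstract Argumentation to Understand Online Discussions. arXiv:2402.05895.

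Brill, M.; and Peters, J. 2023. Robust and Verifiable Proportionality Axioms for Multiwinner Voting. *EC*. arXiv:2302.01989.

Dung, P. M. 1995. On the Acceptability of Arguments and Its Fundamental Role in Nonmonotonic Reasoning, Logic Programming and n-Person Games. *Artificial Intelligence* 77(2): 321–357.

Peters, D.; Pierczyński, G.; and Skowron, P. 2021. Proportional Participatory Budgeting with Additive Utilities. *NeurIPS*.

Sánchez-Fernández, L.; Elkind, E.; Lackner, M.; Fernández, N.; Fisteus, J. A.; Basanta Val, P.; and Skowron, P. 2017. Proportional Justified Representation. *AAAI*.

Stockmeyer, L. J. 1976. The Polynomial-Time Hierarchy. *Theoretical Computer Science* 3(1): 1–22.

Torán, J. 1991. Complexity Classes Defined by Counting Quantifiers. *Journal of the ACM* 38(3): 753–774.

Wrathall, C. 1976. Complete Sets and the Polynomial-Time Hierarchy. *Theoretical Computer Science* 3(1): 23–33.

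## Appendix: Proofs

Two auxiliary lemmas are stated and proved in A3. Propositions 3 and 4 use Lemma 2. All counterexamples and reductions below use Lemma 1, which lets us specify a profile by three kinds of candidates.

- *Universal* candidates form a non-empty set $K$.
- A *test* is given by voter sets $P,Q_1,\dots,Q_j$, with $j\ge0$. It is *on* at $T$ iff $T\subseteq P$ and $T$ meets every $Q_i$.
- A *gate* is the AND or the OR of a non-empty list of tests and earlier gates, and it is on accordingly.

In the resulting profile, each non-empty $T$ approves exactly $K$ and the tests and gates that are on at $T$. A conjunction of test conditions is again a single test condition.

### A1 Proofs of Propositions

**Proof of Proposition 1.**

(1) The set $S'$ has $2^{|S'|}-1$ non-empty subsets, and at least $2^{lq}-1$ of them are $l$-eligible.

(2) A 1-eligible set has a non-empty grounded extension, so some candidate is unattacked on all its members' ballots. Every non-empty subset approves this candidate.

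(3) If $n=l$, all non-empty subsets of $S$ are $l$-eligible. Apply Definition 1(2).

(4) Since $kq=|V|$, the witness has at least $2^{|V|}-1$ subsets that are $k$-eligible. So $S'=S=V$, and all non-empty sets are $k$-eligible, including the singletons. The last assertion follows from Definition 1(2) and item (2). □

**Proof of Proposition 2.** By Proposition 1(1) and (3), an $(l,l,l)$-cohesive set is $l$-cohesive in the induced profile. By Proposition 1(1) and (2), the witness of a $(1,m,n)$-cohesive set is 1-cohesive there. In either case, EJR gives a member $v$ with $|A_v\cap W|\ge l$, where $l$ is the level. Then $\{v\}$ is the required $l$-eligible subset. □

**Proof of Proposition 3.** We recall Brill and Peters's argument. Start with $X=\emptyset$ and process $l=k,\dots,1$. While some $c\notin X$ is approved by at least $lq$ voters with $|A_v\cap X|<l$, add $c$ to $X$.

Lemma 2 gives $|X|q\le|V|$, so $|X|\le k$. Suppose $(*)$ fails for some $W\supseteq X$, $l$ and $S$. Then a candidate in $\bigcap_{v\in S}A_v\setminus W$ could still have been added when level $l$ ended, a contradiction. The procedure makes at most $2k$ scans, each costing $O(|V||C|)$. □

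**Proof of Proposition 4.** Let $\varepsilon=t-a\in\{0,1\}$, so that $k=2a+\varepsilon=2t-\varepsilon$. Since $|A_v|\ge k$, the candidates needed in steps 2 and 4 are available. The sets $U_j(X)$ shrink as $X$ grows, so a non-aborted run ends with

$$|U_j(X)|<(a+j)q\qquad\text{for all }1\le j\le d.\tag{1}$$

*Claim.* If $d\ge 1$, $S$ is $(a+d)$-cohesive and $v\in S$, then the run for $(v,d)$ does not abort.

Note that $d\le t$, so this run is performed. Choose $D\subseteq\bigcap_{u\in S}A_u\setminus K$ with $|D|=d$. Whenever the while-condition holds at index $j$,

$$|U_j(X)\cap S|\ge(a+j)q+(a+d)q-kq=(j+d-\varepsilon)q>0.$$

A voter in this intersection approves all of $D$ and fewer than $d$ members of $X$. Hence $D\not\subseteq X$. So some candidate of $A_v\setminus(K\cup X)$ has at least $(j+d-\varepsilon)q$ approvers in $U_j(X)$. Moreover,

$$\frac{j+d-\varepsilon}{j}\ge2-\frac{\varepsilon}{d},$$

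because equality holds for $j=d$ and the left side is at least 2 for $j<d$. The first candidate is added at $j=d$, when $U_d(X)=V$, and it has at least $(a+d)q$ approvers.

Suppose the run aborts. Take the $t$ added candidates, followed by a member of $D\setminus X$ at the moment of abortion, each with the index $j$ current at its step. Lemma 2 applied to these $t+1$ candidates gives

$$k\ \ge\ \frac{a+d}{d}+t\Big(2-\frac{\varepsilon}{d}\Big)\ =\ 2t+1+\frac{a-\varepsilon t}{d}.$$

If $\varepsilon=0$, the right side is at least $2t+1>k$. If $\varepsilon=1$, it equals $2t+1-1/d\ge2t>k$. This contradiction proves the claim.

Now let $S$ be $l$-cohesive. If $l\le a$, then $K\subseteq W$ satisfies $S$. Otherwise write $l=a+j$. By the claim, step 3 selects a run with $d\ge j$. By (1), some member of $S$ lies outside $U_j(X)$, and this voter approves at least $a+j$ winners. So $W$ provides EJR.

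There are at most $k|V|$ runs, each costing $O(k|V||C|)$. □

### A2 Proofs of Theorems

**Proof of Theorem 1.**

**If:** Assume (C1). By Proposition 2, any winner set providing EJR in the induced profile meets all requirements at levels below $k$. No set is cohesive above level $k$. It remains to choose such a winner set that also handles level $k$.

For ArgPJR, take $X$ from Proposition 3. Extend it to a winner set $W$ inside $\bigcup_vA_v$ if this union has at least $k$ members, and arbitrarily otherwise. Suppose some set is cohesive at level $k$. By Proposition 1(4), it is $V$ and all singletons are $k$-eligible. Then $W\subseteq\bigcup_vA_v$, which gives the requirement.

For the two stronger axioms, assume (C2) as well. If the hypotheses of Proposition 4 hold, take its output $W\subseteq A_v$. The set $\{v\}$ then meets the ArgEJR-Spot requirement for $V$ at level $k$. If the hypotheses fail, Proposition 1(4) and (C2) show that no set is $(k,h_1(k),h_2(k))$-cohesive. In that case Proposition 3 suffices.

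**Only if:** We use Theorems 2(2) and 3(2), whose proofs are independent of this one. If (C1) fails at level $l$, apply Theorem 2(2) with $(m,n)=h(l)$ and $M=k$. In that profile no winner set provides ArgPJR, and hence none provides a stronger axiom.

If (C2) fails, take the profile of Theorem 3(2) with $a=\max\{h_1(k),1\}<\lfloor k/2\rfloor$. There, $V$ is $(k,h_1(k),h_2(k))$-cohesive. Suppose $W$ provides ArgEJR with respect to $h$. Then it also provides ArgPJR with respect to the robust function. So for each voter $v$, the sets containing $v$ together approve at most $f(k,a)\le\lceil k/2\rceil+a<k$ winners. This violates ArgEJR for $V$. □

**Proof of Theorem 2.**

(1) Take a winner set $W$ satisfying $(*)$ in the induced profile. Let $S$ be $(l,m,n)$-cohesive with witness $S'$, and apply $(*)$ to $S'$. If some $v\in S'$ approves $l$ winners, the subset $\{v\}$ works.

Otherwise, $W$ contains every candidate approved by all non-empty subsets of $S'$. By Proposition 1(2) and (3), there are at least $r(l,m,n)$ such candidates. The subset $S'$ then works.

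(2) **Case $n=l$.** Let $a=\max\{m,1\}<l$. Take $kM$ linearly ordered voters, so that $q=M$, and a set $K$ of $a$ universal candidates. For each voter $v$, add a set $D_v$ of $l-a$ tests that are on iff $v=\min T$. These tests have $P=\{u:u\ge v\}$ and $Q_1=\{v\}$. Every non-empty set of voters approves exactly $l$ candidates.

Given $W$, let $S=\{v:D_v\cap W=\emptyset\}$. Then $|S|\ge(k-1)M\ge lq$, so $S$ is $(l,a,l)$-cohesive. Its subsets approve no member of $W$ outside $K$.

**Case $n<l$.** Let $V$ be the disjoint union of $Y$ and $Z$, where $|Y|=(k-1)(M+1)$ and $|Z|=M+1$. Then $q=M+1$. Take one universal candidate $c_0$, and $l-2$ tests that are on iff $T\subseteq Y$. For each $z\in Z$, add a set $D_z$ of $l-1$ tests that are on iff $z\in T$.

Given $W$, choose $z$ with $D_z\cap W=\emptyset$, and let $S=Y\cup\{z\}$. Non-empty subsets of $Y$ approve exactly $l-1$ candidates. The $2^{|Y|}\ge2^{lq}$ subsets of $S$ containing $z$ approve exactly $\{c_0\}\cup D_z$. So $S$ is $(l,l,l-1)$-cohesive, and its $l$-eligible subsets approve no member of $W$ other than $c_0$. □

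**Proof of Theorem 3.**

(1) We work in the induced profile. By Proposition 1(4), every voter approves at least $k$ candidates, and there is a set $K$ of $a$ unanimously approved candidates. Select $K$.

While the remaining voters contain an $l$-cohesive set with $l>a$, for the original quota $q$, choose one with the largest $l$. Select $l-a$ of its commonly approved candidates outside $K$, some of which may already be selected, and remove its voters. This yields disjoint sets $S_1,\dots,S_t$ with levels $l_1\ge\dots\ge l_t$ and $\sum_il_i\le k$. At most $k$ candidates have been selected. Complete them to a winner set $W$ from $A_v$, where $v\in S_1$, or $v$ is arbitrary if $t=0$.

The set $W$ provides EJR. Indeed, $K$ handles levels up to $a$. An $l$-cohesive set with $l>a$ meets some $S_i$, and the first such $S_i$ has $l_i\ge l$. By Proposition 2, $W$ provides ArgEJR-Spot with respect to the robust $h$.

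If $t=0$, then $v$ approves all $k\ge f(k,a)$ winners. Otherwise, the integer $\sum_{i\ge2}l_i$ is at most $(1-1/t)k$, and hence at most $k-\lceil k/t\rceil$. Therefore

$$|A_v\cap W|\ge k-\sum_{i\ge2}(l_i-a)\ge\lceil k/t\rceil+(t-1)a\ge f(k,a).$$

(2) Let $t$ attain the minimum in $f(k,a)$. Then $t\le k$, as larger values give more than $k$. Take $k$ voters, so that $q=1$, and partition them into non-empty sets $V_1,\dots,V_t$ of sizes $l_i\le\lceil k/t\rceil$.

Take a set $K$ of $a$ universal candidates. For each $i$, add a set $D_i$ of $k-a$ tests that are on iff $T\subseteq V_i$. For each $i<j$, add $k-a$ tests that are on iff $T$ meets both $V_i$ and $V_j$. Then $V$ is $(k,a,k)$-cohesive.

All non-empty subsets of $V_j$ approve exactly $K\cup D_j$. So $V_j$ is $(l_j,l_j,l_j)$-cohesive, and ArgPJR forces $|W\cap D_j|\ge l_j-a$. If $v\in V_i$, no set containing $v$ approves a member of $D_j$ for $j\ne i$. The number of winners approved by sets containing $v$ is thus at most

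$$k-\sum_{j\ne i}(l_j-a)=l_i+(t-1)a\le f(k,a).\qquad\square$$

**Proof of Theorem 4.** Each $A_v$ is computable in time $O(|C|^2)$ by the usual propagation. Keep, for each candidate, the number of its attackers not yet rejected. Accept a candidate when this number is zero, and reject the candidates it attacks.

The constructions in the proofs of Theorems 1 and 2(1) then use Proposition 3 or Proposition 4 once. Those for ArgPJR and Theorem 2(1) use only Proposition 3. By Proposition 2, Proposition 3 also suffices for ArgJR with any $h$, and for all axioms with the robust $h$. Since $k\le|C|$, the bounds follow. □

**Proof of Theorem 5.** Existence in case (a) follows from Theorem 1.

***Upper bounds.*** To certify that $W$ violates an axiom, guess

- a level $l\le k$, with $l=1$ for ArgJR;
- a set $S$ and an $l$-eligible $S'\subseteq S$;
- a set $H$ of $h_1(l)$ candidates; and
- for each $v\in S$, a set $W_v\subseteq W$ with $|W_v|<l$, all equal for ArgJR and ArgPJR.

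One $\mathsf{coNP}$ query checks the following for all non-empty $T\subseteq S$. First, $|B^\forall_T|\ge h_2(l)$. Second, if $T$ is $l$-eligible, then $H\subseteq B^\forall_T$ and $B^\forall_T\cap W\subseteq W_v$ for all $v\in T$. For ArgEJR-Spot, replace the last condition by $|B^\forall_T\cap W|<l$.

It remains to check that $|\mathsf{eligible}(l,S')|\ge\tau$, where $\tau$ is the least non-negative integer with $(\tau+1)^k\ge2^{l|V|}$. Binary search finds $\tau$, and the comparison is a $\mathsf{PP}$ query. Since $\mathsf{coNP}\subseteq\mathsf{PP}$, verification is in $\mathsf{coNP}^{\mathsf{PP}}$.

If $h_2(l)=l$, the first query ensures that all non-empty subsets of $S'$ are $l$-eligible. If $l=1$, Proposition 1(2) ensures this. The count can then be replaced by the test $|S'|\ge lq$. So verification is in $\Pi_2^p$ in cases (a) and (b), and for ArgJR. Guessing $W$ gives the upper bounds for existence.

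***Encoding formulas.*** Given blocks of variables $x,y,z$, form a set $G$ of voters. It has two voters $u^0,u^1$ for each variable $u$ of $x$ or $y$, and one voter $z_j$ for each variable $z_j$ of $z$. For $T\subseteq G$, we use the following terms.

- $T$ *clashes* iff it contains both voters of some pair $u^0,u^1$.
- $T$ is *complete* iff it meets every such pair.
- The literal $u=\beta$ *holds* at $T$ iff $u^\beta\in T$. The literal $z_j=1$ holds iff $z_j\in T$, and $z_j=0$ holds iff $z_j\notin T$.

CNF and DNF formulas are evaluated at $T$ from their literals. Together with the condition $T\subseteq G$, each literal is a test, as are completeness and a clash on a given pair. We may assume that $y$ and $z$ are non-empty.

For assignments $\xi$ to $x$ and $\eta$ to $y$, let $G_{\xi,\eta}$ consist of the voters naming the assigned values and all the voters $z_j$. Every non-clashing subset of $G$ lies in some $G_{\xi,\eta}$. The complete subsets of $G_{\xi,\eta}$ correspond bijectively to assignments to $z$, and this correspondence preserves the truth of literals.

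***$\Pi_2^p$-hardness of verification.*** Take an instance $\forall y\,\exists z\,\chi$, and let $s$ be its number of variables. Then $|G_\eta|=s$ and $|G|<2s$. Add voters until $|V|=2s$, and set $k=2$, so that $q=s$.

Use one universal candidate. Let $W$ consist of two gates, each of which is on iff $T\not\subseteq G$, or $T\subseteq G$ clashes, or $T\subseteq G$ is complete and satisfies $\chi$.

Only $V$ can be cohesive at level 2, and it approves both winners. For every $h$, the cohesive sets at level 1 are exactly the sets of at least $s$ voters. Such a set approves both winners if it clashes or is not contained in $G$. Otherwise it equals some $G_\eta$. A subset of $G_\eta$ approving a winner exists iff $\chi(\eta,z)$ is satisfiable. Hence $W$ provides any one of the four axioms iff the instance is true.

***Construction for cases (b) and (c).*** Fix a level $l\ge2$ with $h_1(l)<l$ in case (b), or $h_2(l)<l$ in case (c). We reduce from $\exists x\,\forall y\,\exists z\,\chi$ in case (b), and from $\exists x\,\forall y\,[\#\chi\ge\theta]$ in case (c). Call $(\xi,\eta)$ *bad* if $\#\chi(\xi,\eta)=0$ in case (b), and if $\#\chi(\xi,\eta)<\theta$ in case (c). The instance is true iff some $\xi$ belongs to no bad pair.

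Let the blocks $x,y,z$ have $p,p',N$ variables. Adding unused variables, assume $p\ge l+3$. Put

$$k=l-1+p,\qquad q=p(k+1)+2p+2p'+N+2,\qquad s=lq.$$

In case (b), pad $z$ with unused variables to length $s-p-p'$, and form $G$. Then $|G_{\xi,\eta}|=s$.

In case (c), extend $z_1,\dots,z_N$ to $z_0,z_1,\dots,z_s$, form $G$, and define

$$\psi=(\neg z_0\wedge\neg\chi)\ \vee\ \big(z_0\wedge[\mathrm{val}(z_1\cdots z_N)>2^N-\theta]\big),$$

where $\mathrm{val}$ is the binary value. The comparison has a DNF with at most $N$ terms, one for each possible first differing bit. So we can write $\psi$ as a DNF of polynomial size. Since $\theta\ge2$, setting all $z_j$ to 1 satisfies $\psi$. With $\#\chi$ counted over the original $N$ variables,

$$\#\psi(\xi,\eta)=2^s+2^{s-N}\big(\theta-1-\#\chi(\xi,\eta)\big).$$

As $s>N$, this gives

$$\#\psi(\xi,\eta)\ge2^s-1\iff(\xi,\eta)\text{ is bad}.\tag{2}$$

*Voters.* Besides $G$, take a disjoint set $F$, partitioned into $Y,Z_1,\dots,Z_p$ with $|Y|=s-1$ and $|Z_i|=k+1$. Both $F$ and $G$ have fewer than $s+q=(l+1)q$ members. Since $k\ge2(l+1)$, we can add further voters until $|V|=kq$.

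*Candidates.* Take a set $K$ of $l-1$ universal candidates. For each $i\le p$, take a test $b_i$ that is on iff $T\subseteq F$ and $T$ meets $Z_i$. The other candidates depend on the case. Below, $i$ ranges over $1,\dots,p$ and $\beta$ over $\{0,1\}$.

In case (b), order $Y$ and add:

- for each $v\in Y$, a test $d_v$ that is on iff $T\subseteq Y$ and $v=\min T$;
- a test $\gamma$ that is on iff $T\subseteq G$;
- gates $e_{i,\beta}$, each the OR of $b_i$ and of a gate expressing that $T\subseteq G$ and that $T$ clashes, or contains $x_i^{1-\beta}$, or is complete and satisfies $\chi$. The latter gate is built only from tests that require $T\subseteq G$.

In case (c), add:

- for each pair $u^0,u^1$, a clash test that is on iff $\{u^0,u^1\}\subseteq T\subseteq G$;
- for each term $\sigma$ of $\psi$, a test $\gamma_\sigma$ that is on iff $T\subseteq G$ is complete and satisfies $\sigma$;
- tests $\gamma_{\sigma,i,\beta}$ that have the condition of $\gamma_\sigma$ and also require $x_i^{1-\beta}\in T$;
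- a gate $\gamma$, the OR of all $\gamma_\sigma$;
- gates $e_{i,\beta}$, each the OR of $b_i$, the clash tests, and the tests $\gamma_{\sigma,i,\beta}$ over all $\sigma$.

The construction takes polynomial time. We record three consequences of it.

- **(O1)** A set contained in neither $F$ nor $G$ approves only $K$. So every $l$-eligible set lies in $F$ or in $G$. By Proposition 1(1), no set is cohesive at a level above $l$.
- **(O2)** In case (b), every non-empty subset of $G$ approves $K\cup\{\gamma\}$.
- **(O3)** In case (c), a non-clashing subset of $G$ is $l$-eligible iff it is complete and satisfies $\psi$, and then it approves $K\cup\{\gamma\}$. In particular, $G_{\xi,\eta}$ is $l$-eligible, and its number of $l$-eligible subsets is $\#\psi(\xi,\eta)$.

For an assignment $\xi$, define the winner set $W_\xi=K\cup\{e_{i,\xi_i}:i\le p\}$.

***Correctness of the reduction.*** We prove three claims.

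*Claim 1. If $\xi$ belongs to no bad pair, then $W_\xi$ provides ArgEJR-Spot.*

The set $K$ handles the levels below $l$, and (O1) handles those above $l$. Let $S'$ be a witness at level $l$, so that $|S'|\ge s$. It suffices to find a subset of $S'$ that approves some $e_{i,\xi_i}$, since that subset then approves $l$ winners.

If $S'\subseteq F$, then $S'$ meets some $Z_i$ because $|Y|<s$, and $S'$ itself works. It also works if $S'\subseteq G$ clashes. Otherwise, $S'\subseteq G_{\xi',\eta}$ for some $\xi',\eta$. In case (b), sizes force $S'=G_{\xi',\eta}$. In case (c), $S'$ is complete and satisfies $\psi$ by (O3). In both cases, if $\xi'_i\ne\xi_i$ for some $i$, then $S'$ contains $x_i^{1-\xi_i}$ and approves $e_{i,\xi_i}$.

Finally, suppose $\xi'=\xi$. In case (b), the complete subset corresponding to a solution of $\chi(\xi,\eta,z)$ works. In case (c), (O3) and (2) give $|\mathsf{eligible}(l,S')|<2^s-1$, which is impossible for a witness.

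*Claim 2. If $W$ provides ArgPJR, then $W\subseteq W_\xi\cup\{b_1,\dots,b_p\}$ for some $\xi$.*

Let $E_i=\{b_i,e_{i,0},e_{i,1}\}$.

In case (b), let $S_i=\{v\in Y:d_v\notin W\}\cup Z_i$. It has at least $(s-1-k)+(k+1)=s$ members. Each of its non-empty subsets approves $K$ and either $b_i$ or some $d_v$. So $S_i$ is $(l,l-1,l)$-cohesive.

In case (c), let $S_i=Y\cup Z_i$. Its $l$-eligible subsets are those meeting $Z_i$. There are at least $2^s$ of them, and all approve $K\cup\{b_i\}$. So $S_i$ is $(l,l,l-1)$-cohesive.

In both cases, $S_i$ is $(l,h_1(l),h_2(l))$-cohesive, and its subsets approve no winner outside $K\cup E_i$. Hence $|W\cap(K\cup E_i)|\ge l$ for every $i$. If $W$ omits $j$ members of $K$, then

$$k=|W|\ge(l-1-j)+p(j+1)=k+j(p-1).$$

Thus $j=0$, and $W$ consists of $K$ and exactly one member of each $E_i$. This proves the claim.

*Claim 3. If $(\xi,\eta)$ is bad, then no winner set $W\subseteq W_\xi\cup\{b_1,\dots,b_p\}$ provides ArgPJR.*

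In case (b), $G_{\xi,\eta}$ is $(l,l,l)$-cohesive by (O2). In case (c), it is $(l,l,l-1)$-cohesive by (O3) and (2). None of its non-empty subsets lies in $F$, clashes, or contains a voter $x_i^{1-\xi_i}$. In case (b), moreover, no complete subset satisfies $\chi$. So no subset approves any $b_i$ or $e_{i,\xi_i}$. The subsets together approve at most the $l-1$ winners in $K$, which proves the claim.

By Claims 1–3, each of the three axioms can be provided iff some $\xi$ belongs to no bad pair. This gives both lower bounds for existence.

For verification in case (c), apply the construction to an instance $\forall y\,[\#\chi\ge\theta]$, with all variables of $x$ unused, and fix any $\xi$. By Claims 1 and 3, $W_\xi$ provides any one of the three axioms iff the instance is true. Hence verification is $\mathsf{coNP}^{\mathsf{PP}}$-hard. □

### A3 Claims and Proofs of Auxiliary Lemmas

**Lemma 1 (Circuit gadgets).** Given voters $V$, a number $k$, a non-empty set $K$ of universal candidates, and lists of tests and gates, one can construct a profile with $k$ winners in which, for every non-empty $T\subseteq V$,

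$$B^\forall_T=K\cup\{\text{tests and gates that are on at }T\}.$$

The time is polynomial in $k$ and the size of the given data.

**Proof.** We add auxiliary candidates, each attacking itself on every ballot. Fix $c_0\in K$. Besides these self-attacks, the ballots contain only the following attacks.

- For a test $d$ given by $P,Q_1,\dots,Q_j$, every voter outside $P$ draws $c_0\to d$. For each $i$, take a fresh auxiliary $o$. Every voter draws $o\to d$, and the voters in $Q_i$ draw $c_0\to o$.
- For an OR gate $e$, take a fresh auxiliary $o$. Every voter draws $o\to e$, and $d\to o$ for each input $d$.
- For an AND gate $e$, take a fresh auxiliary $o_d$ for each input $d$. Every voter draws $d\to o_d\to e$.

If necessary, add further auxiliaries so that $|C|\ge k$.

Fix $T$. The set $B^\forall_T$ contains $K$, whose members are unattacked. It contains no auxiliary, since these attack themselves. A test or gate belongs to $B^\forall_T$ iff each of its attackers is attacked by a member of $B^\forall_T$.

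For a test, this says that $c_0$ does not attack the test and does attack each of its auxiliaries. Equivalently, $T\subseteq P$ and $T$ meets each $Q_i$. For an OR gate, it says that some input is in $B^\forall_T$. For an AND gate, it says that every input is. Induction along the list of gates completes the proof. □

**Lemma 2 (Payments; after Brill and Peters 2023).** In an approval profile, let $c_1,\dots,c_t$ be distinct candidates and let $j_1\ge\dots\ge j_t\ge1$ be integers. Let $N_i$ be the set of voters who approve $c_i$ and fewer than $j_i$ of $c_1,\dots,c_{i-1}$. Then

$$\sum_{i=1}^t\frac{|N_i|}{j_i}\le|V|.$$

**Proof.** Charge $1/j_i$ to each member of $N_i$. Consider a charged voter, and let $i$ be the last index at which she is charged. She approves at most $j_i$ of $c_1,\dots,c_i$, so she is charged at most $j_i$ times. Each charge is at most $1/j_i$. Her total is therefore at most 1, and summing over the voters proves the lemma. □
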